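# A Short Proof of the Regret Lower Bound for Decentralized Multi-Agent Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decentralized multi-agent stochastic shortest path problem, $n$ agents learn to reach a common goal under unknown dynamics. Chavan, Trivedi and Hemachandra constructed linearly parameterized instances on which every algorithm has regret $\Omega(2^{-n}d\sqrt{KB^*/n})$ over $K$ episodes. We give a short, self-contained proof of their theorem, for the same instances and the same range of $K$, with a better constant. The proof rests on one observation: if $r$ agents have yet to reach the goal, the number left after one step is distributed as the sum of $r-1$ fair coins and one biased coin, and the actions affect only that bias. This yields the optimal policy and an exact formula for the regret. Testing the first action of each episode then gives the bound. A brief additional argument removes the factor $2^{-n}$.

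## 1 Introduction

In the Stochastic Shortest Path (SSP) problem, a controller steers a random system to a goal state at the least expected cost [2]. When the dynamics must be learned, performance is measured by *regret*, the excess cost over $K$ episodes relative to an optimal policy. For a single agent, regret lower bounds of order $\sqrt K$ are known in both tabular and linear models [9, 10].

Trivedi and Hemachandra [11] introduced a decentralized multi-agent version (Dec-MASSP) with linear function approximation. Chavan, Trivedi and Hemachandra [3] proved the first lower bound for it. Their instances have only two nodes, but $2^n$ global states and coupled transitions, and their analysis passes through eight lemmas, several with long computations. This raises a question:

*Is there a description of these instances from which the lower bound follows directly?*

We give such a description. It deals with the three laborious parts of the original proof as follows.

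(i) **Coupled transitions.** The law of the next state is a uniform distribution multiplied by an affine function of signs. Hence the number of remaining agents is a sum of independent coins, only one of which is biased.

(ii) **Value functions.** The increments of the value function satisfy a linear recursion with positive coefficients. This replaces the comparisons of binomially weighted probabilities and both symmetrization arguments in [3].

(iii) **Random episode lengths.** We charge the learner only for the first action of each episode. There are exactly $K$ such actions, so we need neither a truncated process nor a lower bound on visit counts.

Our contributions are the following.

- **A short proof.** We prove the lower bound of [3] (Theorem 2), together with their description of the optimal policy and value (Theorem 1). Beyond elementary probability, we use only Pinsker's inequality.
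- **No exponential loss.** On the same family, the regret is at least $(d-1)\sqrt K/48$ for all sufficiently large $K$ (Theorem 3). This supplement is not needed for Theorem 2.

### 1.1 Related work

**Lower bounds for single-agent SSPs.** Rosenberg et al. [10] treated the tabular case. Min et al. [9] proved an $\Omega(dB^*\sqrt K)$ bound for linear mixture SSPs, and Di et al. [4] gave a nearly matching algorithm. The proof in [3] follows the approach of [9, 10], including the device of capping the number of steps.

**Testing arguments.** Averaging over a hypercube and flipping one sign at a time is Assouad's method [1]. It is standard for linear bandits [8, Chapter 24] and linear mixture MDPs [12]. The decomposition of the Kullback–Leibler (KL) divergence up to a stopping time is also standard; see Kaufmann et al. [7]. We prove the version we need.

**Multi-agent SSPs.** The closest work is [3], which contains the only earlier proof of Theorem 2 that we know of. The instances, the grouping of states by the number of remaining agents, and the structural statement in Theorem 1(a) are due to its authors. They also use Bellman gaps and a $\chi^2$ bound on the KL divergence, as we do. None of their results is assumed here. Jonáš et al. [6] study a different problem, in which the model is known and one agent's arrival suffices.

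| Step | Chavan et al. [3] | This work |
|---|---|---|
| Transition law | Expansion in mismatch indicators | Affine density; one biased coin |
| Monotone values | Two families of binomial inequalities | One positive recursion |
| Optimal policy and gaps | Two symmetrization arguments | One identity |
| Random horizon | Capping and a visit-count lower bound | First actions only |
| Lower bound | $\Omega(2^{-n}d\sqrt{KB^*/n})$ | The same, and $\Omega(d\sqrt K)$ for larger $K$ |

*Table 1: The two proofs compared.*

## 2 Preliminaries and problem formulation

### 2.1 Notations and preliminaries

The agents $[n]=\{1,\dots,n\}$ move on a network with a start node $s$ and a goal node $g$. We identify a global state with the set $I\subseteq[n]$ of agents at $s$. The initial state is $[n]$ and the goal state is $\emptyset$.

Under a joint action $a=(a_1,\dots,a_n)$, the next state is $J$ with probability
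$$\mathbb P_\theta(J\mid I,a)=\langle\phi(J\mid I,a),\theta\rangle .$$
The features $\phi$ are known, the parameter $\theta\in\mathbb R^{nd}$ is unknown, and $d\ge2$. This is the linear mixture model (LM-MASSP).

In the instances below, every agent has cost $1$ in each non-goal global state and cost $0$ in the goal state. The global cost is the average over agents, so the cost of an episode is its length. Let $V^*(I)$ be the least expected time to reach $\emptyset$ from $I$. The *diameter* is $B^*=\max_I V^*(I)$.

We use Pinsker's inequality [5] in the following form: for probability measures $P,Q$ and any event $E$,
$$|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2},$$
where the divergence is taken with natural logarithms.

### 2.2 Problem formulation

The agents play $K$ episodes, each running from $[n]$ until $\emptyset$ is reached. Number all the steps consecutively as $t=1,\dots,T$. Step $t$ has state $I_t\neq\emptyset$, action $a^t$ and outcome $J_t$. We call $(I_t,a^t,J_t)_{t\le T}$ the *transcript*.

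**Algorithm.** An algorithm $\pi$ chooses $a^t$ as a function of the earlier transcript, the state $I_t$, and an independent random seed whose law does not depend on $\theta$. It may know $K$ and every parameter except $\theta$. Since the costs are known constants, these data determine every agent's observations and messages. The definition therefore includes all decentralized algorithms, randomized or not, under any communication protocol.

**Performance criteria.** The expected regret is
$$\mathbb E_{\theta,\pi}[R(K)]=\mathbb E_{\theta,\pi}[T]-K\,V^*([n]).$$

## 3 Our approach

We recall the instances of [3] and then rewrite their transition law.

### 3.1 The hard-to-learn LM-MASSP instances

Fix $n\ge1$, $d\ge2$ and $\delta\in(2/5,1/2)$, and set
$$\eta=1-2\delta\in(0,1/5),\qquad \rho=\frac{\eta}{1+n+n^2}.$$
Call $\Delta$ *admissible* if $0<\Delta<2^{-n}\rho$, and write $\mu=\Delta/(n(d-1))$.

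Each agent has the action set $\{-1,1\}^{d-1}$. The set $\Theta$ consists of all vectors $\theta=(\theta_1,1,\dots,\theta_n,1)$ with $\theta_i\in\{-\mu,\mu\}^{d-1}$. For $|I|=r\ge1$ and $J\subseteq I$, the vector $\phi(J\mid I,a)$ is the concatenation of the $n$ blocks
$$
\phi_i=\begin{cases}
\left(-a_i,\ \frac{1-\delta}{n2^{r-1}}\right), & i\in J,\\[3pt]
\left(a_i,\ \frac{\delta}{n2^{r-1}}\right), & i\in I\setminus J,\\[3pt]
\left(\mathbf 0,\ \frac1{n2^r}\right), & i\notin I.
\end{cases}
$$
Also, $\phi(J\mid I,a)=\mathbf 0$ if $J\not\subseteq I$, and $\phi(\emptyset\mid\emptyset,a)=(0,\dots,0,1)$. Thus no agent returns from $g$, and the goal state is absorbing.

**Instances.** An instance is a tuple $(n,\delta,\Delta,\theta)$ with $\Delta$ admissible and $\theta\in\Theta$. Let $a_\theta$ be the action with entries $\operatorname{sgn}(\theta_{i,p})$. The number of *mistakes* of an action $a$ in state $I$ is
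$$m(I,a)=\#\{(i,p)\in I\times[d-1]:\ a_{i,p}\ne\operatorname{sgn}(\theta_{i,p})\}.$$

### 3.2 Transition probabilities

Fix an instance, a state $I$ with $|I|=r\ge1$, and an action $a$. For $i\in I$, let $x_i(J)=1$ if $i\in J$ and $x_i(J)=-1$ otherwise.

**Lemma 1 (Affine density).** *For $J\subseteq I$,*
$$
\mathbb P_\theta(J\mid I,a)=2^{-r}\Big(1+\sum_{i\in I}b_i\,x_i(J)\Big),\qquad b_i=\frac\eta n-2^r\langle a_i,\theta_i\rangle. \tag{1}
$$
*These numbers sum to $1$, and each is at least $\frac23\,2^{-r}$. Under any algorithm and from any starting state, each agent spends at most $3$ steps at $s$ per episode in expectation. Hence an episode has expected length at most $3n$.*

Throughout, $X_r$ denotes a $\mathrm{Binomial}(r-1,1/2)$ random variable.

**Lemma 2 (One biased coin).** *The size $|J|$ of the next state has the law of $X_r+\xi$, where $\xi$ is an independent Bernoulli variable with mean*
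$$q_r+2^r\mu\,m(I,a),\qquad\text{where}\quad q_r=\frac12+\frac{r(\eta-2^r\Delta)}{2n}\in\Big(\frac12,\frac35\Big).$$

Both lemmas are proved in Appendix A.

## 4 Theoretical results

By Lemma 2, if $a_\theta$ is always played, the number of agents at $s$ is a Markov chain whose law is the same for all $\theta\in\Theta$. Let $V_r$ be its expected time to reach $0$ from $r$. Lemma 1 gives $V_r\le 3n$. Define
$$D_r=V_{r+1}-V_r\quad(0\le r<n),\qquad G_r=\mathbb E\,D_{X_r}\quad(1\le r\le n).$$

**Theorem 1 (Optimal policy, value and regret).** *In every instance the following hold.*

*(a) Always playing $a_\theta$ is optimal, $V^*(I)=V_{|I|}$, and $0=V_0<V_1<\dots<V_n=B^*\le3n$. Moreover, $2<V_1<5/2$.*

*(b) We have $G_r\ge2^{2-r}$ for all $r\in[n]$, and every algorithm satisfies*
$$
\mathbb E_{\theta,\pi}[R(K)]=\mu\,\mathbb E_{\theta,\pi}\Big[\sum_{t=1}^T2^{|I_t|}\,G_{|I_t|}\,m(I_t,a^t)\Big]. \tag{2}
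$$

The next result is the main theorem of [3], with $2^{n+8}$ in place of $2^{n+9}$.

**Theorem 2 (Regret lower bound).** *Let $n\ge1$, $d\ge2$, $\delta\in(2/5,1/2)$ and*
$$
K>\frac{n(d-1)^2\,\delta}{2^{10}\,B^*\rho^2}. \tag{3}
$$
*Put*
$$\Delta_-=\frac{(d-1)\sqrt\delta}{2^{n+6}\sqrt K},\qquad \Delta_+=\frac{n(d-1)}{6\cdot2^n\sqrt K},$$
*so that $\Delta_-<\Delta_+$. Then $\Delta_-$ is admissible. For every admissible $\Delta\in[\Delta_-,\Delta_+]$ and every algorithm $\pi$, there is $\theta\in\Theta$ such that*
$$
\mathbb E_{\theta,\pi}[R(K)]\ \ge\ \frac{d\,\sqrt\delta\,\sqrt{KB^*/n}}{2^{n+8}}. \tag{4}
$$

Although $B^*$ depends on $\Delta$, the statement is not circular. The proof uses only $B^*\le3n$, so in (3) and (4) one may take the diameter for any admissible $\Delta$, in particular that of the hard instance itself.

**Remark 1 (The choice of $\Delta$).** The theorem in [3] is worded for every admissible $\Delta$, but its proof selects
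$$\Delta=\frac{(d-1)\sqrt\delta}{2^{n+5}\sqrt{KV_1}}=\frac{2\Delta_-}{\sqrt{V_1}}.$$
This value lies in $[\Delta_-,\Delta_+]$, so Theorem 2 covers it. Some such choice is necessary. Indeed, (2), $G_r\le3n$ and $\mathbb E[T]\le3nK$ show that every algorithm has regret at most $9n^22^n\Delta K$. For fixed $K$, this tends to $0$ with $\Delta$. Since $B^*>2$, the threshold in (3) stays bounded and the right side of (4) stays away from $0$. So the bound cannot hold for all admissible $\Delta$.

A better estimate of $G_n$ removes the exponential factor.

**Theorem 3 (No exponential loss).** *Let $n\ge1$, $d\ge2$, $\delta\in(2/5,1/2)$, and let $\pi$ be any algorithm.*

*(a) If (3) holds and $\Delta=\Delta_-$, then some $\theta\in\Theta$ has $\mathbb E_{\theta,\pi}[R(K)]\ge(d-1)\sqrt{\delta K}/(2^9n)$.*

*(b) If $K>n^2(d-1)^2/(36\rho^2)$, then $\Delta=\Delta_+$ is admissible, and some $\theta\in\Theta$ has $\mathbb E_{\theta,\pi}[R(K)]\ge(d-1)\sqrt K/48$.*

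Theorem 3 is proved in Appendix B.

## 5 Proofs of the main results

### 5.1 Proof of Theorem 1

By Lemma 2, for $|I|=r\ge1$,
$$
\sum_J\mathbb P_\theta(J\mid I,a)\,V_{|J|}=\mathbb E\,V_{X_r}+\big(q_r+2^r\mu\,m(I,a)\big)G_r. \tag{5}
$$
Taking $a=a_\theta$ and conditioning on the first step gives
$$
V_r=1+\mathbb E\,V_{X_r}+q_rG_r. \tag{6}
$$

**Monotonicity.** For $r=1$, equation (6) reads $V_1=1+q_1V_1$. Hence $D_0=V_1\in(2,5/2)$.

Now let $1\le r<n$. Since $X_{r+1}$ is distributed as $X_r$ plus an independent fair coin,
$$\mathbb E\,V_{X_{r+1}}=\mathbb E\,V_{X_r}+\tfrac12G_r,\qquad G_{r+1}=\tfrac12G_r+\tfrac12\,\mathbb E\,D_{X_r+1}.$$
Subtracting (6) at $r$ from (6) at $r+1$ therefore gives
$$
D_r=\Big(\frac{1+q_{r+1}}2-q_r\Big)\,\mathbb E\,D_{X_r}+\frac{q_{r+1}}2\,\mathbb E\,D_{X_r+1}. \tag{7}
$$
Both coefficients are positive, because $q_r,q_{r+1}\in(1/2,3/5)$. On the right, $D_r$ occurs with weight $2^{-r}q_{r+1}<1$, and the rest is a positive combination of $D_0,\dots,D_{r-1}$. By induction, every $D_r$ is positive. In particular, for all $r\in[n]$,
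$$G_r\ge\Pr(X_r=0)\,D_0\ge2^{2-r}.$$

**Optimality and regret.** Equations (5) and (6) give
$$
1+\sum_J\mathbb P_\theta(J\mid I,a)\,V_{|J|}-V_r=2^r\mu\,G_r\,m(I,a)\ \ge\ 0. \tag{8}
$$
Run any algorithm for one episode from a state $I$, and let $\tau$ be the length of the episode. Telescoping gives
$$\tau-V_{|I|}=\sum_{t=1}^\tau\big(1+V_{|J_t|}-V_{|I_t|}\big).$$
The summands are bounded and $\mathbb E[\tau]\le3n$. When taking expectations, we may thus replace each summand by its conditional mean given the past and the current action. That mean is (8).

It follows that $\mathbb E[\tau]\ge V_{|I|}$, with equality when $a_\theta$ is always played. This proves (a). Summing the same identity over the $K$ episodes gives (2). ∎

### 5.2 Proof of Theorem 2

We show that for every admissible $\Delta\le\Delta_+$,
$$
\frac1{|\Theta|}\sum_{\theta\in\Theta}\mathbb E_{\theta,\pi}[R(K)]\ \ge\ 2^{n-2}G_n\,K\Delta\ \ge\ K\Delta. \tag{9}
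$$
This inequality can be averaged over the seed, so we may assume that $\pi$ is deterministic. Let $\mathbb P^\pi_\theta$ be the law of the transcript. We use the following lemma, proved in Appendix A.

**Lemma 3.** *If $\theta,\theta'\in\Theta$ differ in exactly one entry, then $\mathrm{KL}(\mathbb P^\pi_\theta\|\mathbb P^\pi_{\theta'})\le18K(2^n\mu)^2$.*

**Testing the first actions.** The condition $\Delta\le\Delta_+$ says that $2^n\mu\le1/(6\sqrt K)$. The divergence in Lemma 3 is then at most $1/2$. By Pinsker's inequality, the two laws differ by at most $1/2$ on every event.

Fix an episode $k$ and an entry $(i,p)\in[n]\times[d-1]$. Let $E$ be the event that this entry of the first action of episode $k$ equals $-1$. Pair each $\theta$ having $\theta_{i,p}>0$ with the vector $\theta'$ obtained by flipping that sign. The entry is a mistake on $E$ under $\theta$, and on $E^c$ under $\theta'$. Moreover,
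$$\mathbb P^\pi_\theta(E)+\mathbb P^\pi_{\theta'}(E^c)\ge\tfrac12 .$$
On average over $\Theta$, the entry is therefore a mistake with probability at least $1/4$.

All terms in (2) are nonnegative, so we may keep only the first step of each episode, where the state is $[n]$. The average regret is then at least
$$\mu\,2^nG_n\cdot\frac{Kn(d-1)}4=2^{n-2}G_nK\Delta .$$
Since $G_n\ge2^{2-n}$, this proves (9).

**The constants.** As $B^*\le4n$, condition (3) implies $K>(d-1)^2\delta/(2^{12}\rho^2)$. This says exactly that $\Delta_-$ is admissible. For admissible $\Delta\in[\Delta_-,\Delta_+]$, inequality (9) provides a $\theta$ whose regret is at least
$$K\Delta_-=\frac{(d-1)\sqrt{\delta K}}{2^{n+6}}\ \ge\ \frac{d\,\sqrt\delta\,\sqrt{KB^*/n}}{2^{n+8}},$$
where we used $d-1\ge d/2$ and $\sqrt{B^*/n}\le2$. ∎

## 6 Discussion

In the instances of [3], a wrong sign raises the bias of a single coin. This makes the cost of a mistake explicit and reduces the lower bound to a standard testing argument. It also locates the factor $2^{-n}$: in our proof it comes from keeping only the event $X_n=0$ in the average that defines $G_n$. Theorem 3 shows that the factor is not a property of the instances.

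Our bounds apply even to a central controller, so they do not separate decentralized from centralized learning. We also do not claim that the dependence on $n$ in Theorem 3 is optimal over all LM-MASSPs.

## Appendix A: Proofs of the intermediate lemmas

### A.1 Proof of Lemma 1

We have $2(1-\delta)=1+\eta$ and $2\delta=1-\eta$. Hence block $i$ contributes $2^{-r}(1/n+b_ix_i(J))$ to $\langle\phi,\theta\rangle$ if $i\in I$, and $2^{-r}/n$ otherwise. Adding the $n$ blocks gives (1).

Each $x_i$ sums to zero over the subsets of $I$, so the total mass is $1$. Since $|\langle a_i,\theta_i\rangle|\le\Delta/n$,
$$\sum_{i\in I}|b_i|\le\eta+2^n\Delta<\tfrac43\eta<\tfrac13 .$$
This gives the lower bound $\frac23 2^{-r}$.

Half of the subsets of $I$ omit a given agent $i\in I$. That agent therefore leaves $s$ with probability at least $1/3$ at every step, whatever the past and the action. Its expected time at $s$ is at most $\sum_{h\ge0}(2/3)^h=3$. The length of an episode is at most the sum of these times over the agents. ∎

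### A.2 Proof of Lemma 2

Let $U$ be a uniformly random subset of $I$, and fix $i\in I$. Then $|U\setminus\{i\}|$ has the law of $X_r$ and is independent of the fair sign $x_i(U)$. For any function $f$,
$$\mathbb E f(|U|)=\tfrac12\,\mathbb E\big[f(X_r+1)+f(X_r)\big],\qquad \mathbb E\big[x_i(U)f(|U|)\big]=\tfrac12\,\mathbb E\big[f(X_r+1)-f(X_r)\big].$$
By (1), it follows that
$$\mathbb E f(|J|)=q\,\mathbb E f(X_r+1)+(1-q)\,\mathbb E f(X_r),\qquad q=\tfrac12\Big(1+\sum_{i\in I}b_i\Big)\in\Big(\tfrac13,\tfrac23\Big).$$
Since $\sum_{i\in I}\langle a_i,\theta_i\rangle=r\Delta/n-2\mu\,m(I,a)$, we get $q=q_r+2^r\mu\,m(I,a)$. The range of $q_r$ follows from $0<2^r\Delta<\eta<1/5$. ∎

### A.3 Proof of Lemma 3

By Lemma 1, the transcript is almost surely finite under both parameters. A finite transcript consistent with the deterministic algorithm $\pi$ has probability $\prod_{t\le T}\mathbb P_\theta(J_t\mid I_t,a^t)$. The log-likelihood ratio is thus a sum of $T$ bounded terms, and $\mathbb E_{\theta,\pi}[T]\le3nK$. Conditioning each term on the past gives
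$$\mathrm{KL}(\mathbb P^\pi_\theta\|\mathbb P^\pi_{\theta'})=\mathbb E_{\theta,\pi}\sum_{t=1}^T\mathrm{KL}\big(\mathbb P_\theta(\cdot\mid I_t,a^t)\,\big\|\,\mathbb P_{\theta'}(\cdot\mid I_t,a^t)\big).$$

Let $(i,p)$ be the entry in which $\theta$ and $\theta'$ differ. By (1), the $t$-th term vanishes if $i\notin I_t$. If $i\in I_t$ and $|I_t|=r$, the two laws differ by $2\mu$ at each of the $2^r$ subsets of $I_t$. The inequality $\ln u\le u-1$ gives $\mathrm{KL}(P\|Q)\le\sum_J(P(J)-Q(J))^2/Q(J)$. By Lemma 1, the term is then at most
$$2^r\cdot\frac{(2\mu)^2}{\frac23\,2^{-r}}\le6\,(2^n\mu)^2 .$$
The expected number of steps with $i\in I_t$ is at most $3K$, again by Lemma 1. ∎

## Appendix B: Proof of Theorem 3

It suffices to show that $G_n\ge1/(2n)$. Then (9) bounds the average regret below by $2^nK\Delta/(8n)$, and substituting $\Delta_-$ and $\Delta_+$ gives (a) and (b). The hypothesis of (b) is exactly the admissibility of $\Delta_+$.

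For $1\le r<n$, admissibility gives $(r+2)2^r\Delta\le(n+1)2^{n-1}\Delta<\eta$. Hence
$$q_{r+1}-q_r=\frac{\eta-(r+2)2^r\Delta}{2n}>0 .$$
The first coefficient in (7) is thus at least $(1-q_{r+1})/2$. Let $Y_r\in\{0,\dots,r\}$ be the sum of $X_r$ and an independent Bernoulli variable with mean $q_{r+1}<3/5$. Then
$$
D_r\ge\tfrac12\,\mathbb E\,D_{Y_r},\qquad \mathbb E\,Y_r-\tfrac15\le\tfrac12\big(r-\tfrac15\big). \tag{10}
$$

We claim that for all integers $\ell\ge0$ and $0\le r<n$,
$$
D_r\ge2^{1-\ell}\Big(\tfrac45-2^{-\ell}\big(r-\tfrac15\big)\Big). \tag{11}
$$
If $r=0$, the right side is at most $2<D_0$, for every $\ell$. If $\ell=0$ and $r\ge1$, it equals $2(1-r)\le0$. Finally, if (11) holds at level $\ell$ for all indices, substituting it into (10) gives (11) at level $\ell+1$ for $r\ge1$. The claim follows by induction on $\ell$.

Choose $\ell$ so that $u=n2^{-\ell}\in(1/2,1]$. Averaging (11) at $r=X_n$ and using $\mathbb E X_n\le n/2$ gives
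$$G_n\ge\frac un\Big(\frac85-u\Big)\ge\frac1{2n}.$$
The last step holds because $u(8/5-u)$ is concave and exceeds $1/2$ at both $u=1/2$ and $u=1$. ∎
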